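\documentclass[12pt, a4paper]{article}

\usepackage{amsmath,amsfonts}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\LL{\mathbb{L}}
\def\ZZ{\mathbb{Z}}
\def\sgn{{\rm sgn}}
\def\dd{{\rm d}}

\begin{document}
\title{On Wilks' Theorem and the Efficiency of the MLE for Singular Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the likelihood ratio statistic and the maximum likelihood estimator
(MLE) in models whose Fisher information may be infinite, such as signals with
jumps or cusps in small white Gaussian noise. Suppose that the limit
log-likelihood ratio is a self-similar Gaussian field with stationary
increments, minus half its variance, and that the product of the rates of
convergence is $\varepsilon^d$. We prove that the limit of the likelihood ratio
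statistic is stochastically smaller than $\chi^2_{2d+1}$ and that its
exponential moments are bounded by those of $\chi^2_{2d}$. The
Kullback--Leibler risk of the MLE is therefore at most twice the optimal one.
The factor two is sharp: when the order of a cusp tends to $-1/2$, the law of
the statistic approaches $\chi^2_{2d}$. We also give a version for an arbitrary
periodic signal at a fixed noise level.
\end{abstract}
\noindent MSC 2020 Classification: 62F12, 62F25, 60G15, 60G22.

\noindent {\sl Key words}: \textsl{Likelihood ratio statistic, cusp-type
singularity, small noise, efficiency, fractional Brownian motion.}

\section{Introduction}

Suppose that we observe a trajectory $X^T=(X_t,\,0\leq t\leq T)$ of the process
\begin{equation}
\label{model}
\dd X_t=S(\vartheta,t)\,\dd t+\varepsilon\,\dd W_t,\qquad X_0=0,
\end{equation}
where $W$ is a Wiener process, $\vartheta\in\Theta\subset\RR^k$ is unknown and
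$\varepsilon\to0$. Let $V(\vartheta,X^T)$ be the likelihood function,
$\hat\vartheta_\varepsilon$ the MLE and $\|\cdot\|$ the norm of $L_2(0,T)$. We
study the quantities
\[
\Lambda_\varepsilon(\vartheta)=2\ln
\frac{V(\hat\vartheta_\varepsilon,X^T)}{V(\vartheta,X^T)},\qquad
R_\varepsilon(\vartheta)=\varepsilon^{-2}\,\Ex_\vartheta
\|S(\hat\vartheta_\varepsilon,\cdot)-S(\vartheta,\cdot)\|^2 .
\]
The first is the likelihood ratio statistic. The second is twice the
Kullback--Leibler risk of the MLE.

For a smooth signal both limits depend only on the number of parameters. We
have $\Lambda_\varepsilon\Longrightarrow\chi^2_k$ by Wilks' theorem \cite{Wi},
and $R_\varepsilon\to k$, which is the smallest possible value in the local
minimax sense.

If $\vartheta$ is the position of a jump, the rate of convergence is
$\varepsilon^2$ and both statements fail. The limit distribution function of
$\Lambda_\varepsilon$ is $(1-e^{-x/2})^2$, see \cite{Si}. The MLE is not
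efficient \cite{IH81}, and its loss of efficiency was computed in \cite{RS}.
These computations use the Markov property of the Wiener process.

Chernoyarov, Dachian and Kutoyants \cite{CDK} treated signals with a cusp
$a|t-\vartheta|^\kappa$, $0<\kappa<\frac12$. Here the rate is
$\varepsilon^{1/H}$ with $H=\kappa+\frac12$, and the limit likelihood ratio is
the exponential of a fractional Brownian motion (fBm) with drift. The same
limit appears for $-\frac12<\kappa<0$, and in i.i.d., Poisson and diffusion
models \cite{DKKN}. To our knowledge the limit law of $\Lambda_\varepsilon$ is
unknown for $H\neq\frac12,1$. Its far tail is described in \cite{HP} in terms
of the Pickands constant. The MLE and the Bayesian estimators have been
compared by simulation \cite{NKL,DKKN}.

We show that both classical statements remain true up to a factor two, provided
that the number of parameters is read from the rates of convergence. Let the
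components of $\vartheta$ have the rates
$\varepsilon^{1/H_1},\dots,\varepsilon^{1/H_k}$ and put
\[
d=\frac1{H_1}+\dots+\frac1{H_k}.
\]
For every Gaussian limit model satisfying Condition ${\cal G}$ below, the
limits $\Lambda$ and $R$ of our two quantities satisfy
\[
\Pb(\Lambda>x)\leq\Pb(\chi^2_{2d+1}>x)\quad\text{for all }x,
\qquad\quad d\leq R=\Ex\Lambda\leq 2d,
\]
and $d$ is the optimal risk. The equality $R=d$ holds only in the regular case.
For a cusp with $H\leq\frac12$ we replace $2d+1$ by $2d$, and we prove that the
law of $\Lambda$ approaches $\chi^2_{2d}$ as $H\to0$. Thus the family of cusps
has a chi-square law at each of its two ends, with $d$ degrees of freedom at
the smooth end and $2d$ at the rough end.

Other nonregular versions of Wilks' theorem are reviewed in \cite{BM}. Fan,
Hung and Wong \cite{FHW} obtain gamma laws when the level sets of the
likelihood are homothetic, which is not the case here. The closest results on
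efficiency concern risks integrated over all signal-to-noise ratios. The
integrated risk of the MLE was expressed through the Gaussian width in
\cite{PZ,Za}. It is proved in \cite{OT} that the integrated risk of an optimal
transport estimator is less than twice the integrated Bayes risk, with the
sharp constant. These integrals diverge in our limit models, and they do not
describe the law of $\Lambda$.

Our main tool is Lemma \ref{L1}, an inequality for an arbitrary finite family
of signals. It bounds the exponential moments of the likelihood ratio statistic
by comparing the probabilities of correct identification at two noise levels.

\section{Main result}

In the approach of Ibragimov and Khasminskii \cite{IH81} one finds the limit
$Z(u)$ of the normalized likelihood ratio
\[
\frac{V(\vartheta+D_\varepsilon u,X^T)}{V(\vartheta,X^T)},\qquad
D_s={\rm diag}\left(s^{1/H_1},\dots,s^{1/H_k}\right).
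\]
Note that $\det D_s=s^d$. We consider the limits
\[
Z(u)=\exp\left\{B(u)-\tfrac12\sigma(u)^2\right\},\qquad u\in\RR^k,
\]
of the following type.

{\it Condition ${\cal G}$.}
\begin{enumerate}
\item {\it $B$ is a centered Gaussian field with continuous trajectories,
$B(0)=0$ and $\Ex(B(u)-B(v))^2=\sigma(u-v)^2$, where $\sigma$ is continuous and
positive outside the origin.}
\item {\it For some $H_1,\dots,H_k>0$ we have $\sigma(D_su)=s\,\sigma(u)$ for
all $s>0$ and $u\in\RR^k$.}
\end{enumerate}

In a regular model $\sigma^2$ is a quadratic form and $d=k$. For a jump or a
cusp $\sigma(u)^2=\Gamma^2|u|^{2H}$ and $d=1/H$. Several cusps of different
orders give $\sigma(u)^2=\sum_l\Gamma_l^2|u_l|^{2H_l}$. The components need not
be independent: for example, $\sigma(u)^2=\sum_l|(e_l,u)|^{2H}$ is allowed for
any finite set of vectors $e_l$ spanning $\RR^k$.

Put
\[
M=\ln\sup_uZ(u),\qquad \Lambda=2M,\qquad
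Z_b(u)=\exp\left\{bB(u)-\tfrac{b^2}2\sigma(u)^2\right\},\quad b>0 .
\]
We need three elementary properties.

{\it Scaling.} The field $B(D_b\,\cdot)$ has the law of $bB$. Hence $Z_b$ has
the law of $Z(D_b\,\cdot)$.

{\it Change of the true value.} Let $\tau_vZ_b=Z_b(v+\cdot)/Z_b(v)$. For every
nonnegative measurable functional $F$,
\begin{equation}
\label{shift}
\Ex\left[Z_b(v)F(\tau_vZ_b)\right]=\Ex F(Z_b).
\end{equation}
Indeed, under the measure $Z_b(v)\,\dd\Pb$ the field $B$ acquires the mean
$\frac b2[\sigma(u)^2+\sigma(v)^2-\sigma(u-v)^2]$, and $B(v+\cdot)-B(v)$ has
the same covariance as $B$. This identity is well known, see \cite{DY,NKL}.

{\it Growth.} For every $c>0$,
\begin{equation}
\label{growth}
\eta_c=\sup_u\left(|B(u)|-c\,\sigma(u)^2\right)\quad\text{is integrable.}
\end{equation}
To see this, note that $\sigma(u)$ lies between two positive multiples of
$\max_i|u_i|^{H_i}$, so the sets $\{\sigma\leq r\}$ are compact. The maximum of
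$|B|$ on $\{\sigma\le r\}$ has the law of $rB^*$, where $B^*$ has Gaussian
tails. Hence
$\Ex\eta_c\leq\Ex B^*+\sum_{j\geq1}\Ex(2^jB^*-c4^{j-1})_+<\infty$.

In particular $Z$ is integrable, tends to zero at infinity and attains its
maximum. The point of maximum $\hat\xi$ is a.s.\ unique \cite[Lemma 2.6]{KP}.
Below $\chi^2_\nu$ is defined for all real $\nu>0$ as twice a gamma variable of
shape $\nu/2$.

\begin{theorem}
\label{T1}
Let Condition ${\cal G}$ hold. Then
\begin{align}
\Ex e^{\lambda\Lambda/2}&\leq(1-\lambda)^{-d},\qquad 0\leq\lambda<1,
\label{up}\\
\Ex e^{\lambda\Lambda/2}&\geq(1-\lambda)^{-d},\qquad \lambda\leq0,
\label{low}
\end{align}
and for all $x>0$
\begin{equation}
\label{st}
\Pb(\Lambda>x)\leq\Pb(\chi^2_{2d+1}>x).
\end{equation}
\end{theorem}

The right-hand side of \eqref{up} and \eqref{low} is
$\Ex\exp(\lambda\chi^2_{2d}/2)$.

{\bf Proof.} We first consider a finite family of signals, then a lattice of
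parameters, and then let the lattice become dense. The last lemma turns
\eqref{up} and \eqref{low} into \eqref{st}.

\begin{lemma}
\label{L1}
Let $x_1,\dots,x_n\in\RR^m$ and let $\zeta$ be a standard Gaussian vector in
$\RR^m$. Put
\[
\ell_i(b)=\exp\left\{b(x_i,\zeta)-\tfrac{b^2}{2}|x_i|^2\right\},\qquad
\ell_i=\ell_i(1),\qquad \ell^*=\max_i\ell_i .
\]
Let $\lambda<1$, $b=1-\lambda$ and
$g_i=\Ex\left[\ell_i\,(\ell^*/\ell_i)^\lambda\right]$. If $\lambda\geq0$, then
\begin{equation}
\label{key}
\Ex\max_i\,g_i\,\ell_i(b)\leq\Ex\,\ell^* .
\end{equation}
If $\lambda\leq0$, the opposite inequality holds.
\end{lemma}

{\bf Proof.} The expected maximum of Gaussian likelihood ratios increases with
the distances between the signals (see \cite{Mou}, and \cite{AL} for an
entropic analogue). We run the corresponding Slepian-type interpolation for
martingales whose volatilities are given by F\"ollmer's drift (see \cite{Le}).

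Write $\zeta=w_1$, where $w$ is a Wiener process in $\RR^m$ with filtration
$({\cal F}_t)$. Introduce the square integrable martingales
\[
Y_i(t)=\Ex\left[\ell_i^{\,b}\,(\ell^*)^\lambda\,\middle|\,{\cal F}_t\right],
\qquad 0\le t\le1 .
\]
We have $Y_i(0)=g_i$. Since $b>0$ and $b+\lambda=1$, we also have
$\max_iY_i(1)=\ell^*$.

The function $\psi(y)=\max_i[(x_i,y)-|x_i|^2/2]$ is convex and Lipschitz, and
$\ell^*=e^{\psi(w_1)}$. For $s>0$ the function
\[
f_s(y)=\ln\Ex\, e^{\lambda\psi(y+w_s)}
\]
is smooth, and $|\nabla f_s|\leq|\lambda|\max_i|x_i|$. A Gaussian shift gives,
with $s=1-t$ and a nonrandom factor $C_i(t)$,
\[
Y_i(t)=C_i(t)\exp\left\{b(x_i,w_t)+f_s(w_t+sbx_i)\right\}.
\]
Since $Y_i$ is a martingale, It\^o's formula yields for $t<1$
\[
\dd Y_i=Y_i\,(v_i,\dd w_t),\qquad v_i=bx_i+\nabla f_s(w_t+sbx_i).
\]
The processes $v_i$ are bounded. Moreover $v_i-v_j=bJ(x_i-x_j)$, where $J$ is
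the average of the symmetric matrix $I+s\nabla^2f_s$ over a segment.

If $\lambda\geq0$, then $f_s$ is convex by H\"older's inequality, so $J\geq I$.
If $\lambda\leq0$, then $f_s$ is concave, because a convolution of log-concave
functions is log-concave \cite{Pr}. So $J\leq I$. We also have $J\geq0$,
because $f_s(y)+|y|^2/(2s)$ is the logarithm of a Laplace transform and is
therefore convex. In both cases
\begin{equation}
\label{dist}
\lambda\left(|v_i-v_j|^2-b^2|x_i-x_j|^2\right)\geq0 .
\end{equation}

Fix $p>1$. For $y\in(0,\infty)^n$ let $\Psi(y)=(\sum_iy_i^p)^{1/p}$ and
\[
U(t,y)=\Ex\,\Psi\big(y_1e_1(t),\dots,y_ne_n(t)\big),\qquad
e_i(t)=e^{\,b(x_i,w_1-w_t)-b^2(1-t)|x_i|^2/2}.
\]
In the variables $\ln y_i$ every derivative of $\Psi$ is bounded by a multiple
of $\Psi$. Hence $U$ is smooth and satisfies the Kolmogorov equation
\[
\partial_tU+\frac{b^2}2\sum_{i,j}(x_i,x_j)\,y_iy_j\,U_{ij}=0,
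\]
where the subscripts of $U$ denote derivatives in $y$. The function $U$
inherits three properties from $\Psi$: $0\leq U_i\leq1$; $U_{ij}\leq0$ for
$i\neq j$; and homogeneity of degree one, which gives $\sum_jy_jU_{ij}=0$.

Thus the symmetric matrix $\mu_{ij}=Y_iY_jU_{ij}(t,Y)$ has zero row sums and
nonpositive entries outside the diagonal. By It\^o's formula the drift of
$U(t,Y(t))$ equals
\[
\frac12\sum_{i,j}\mu_{ij}\left[(v_i,v_j)-b^2(x_i,x_j)\right]
=\frac14\sum_{i\neq j}|\mu_{ij}|\left[|v_i-v_j|^2-b^2|x_i-x_j|^2\right].
\]
The stochastic integral is a martingale, since $U_i$ and $v_i$ are bounded. By
\eqref{dist}, the function
\[
\Ex\,U(t,Y(t))=\Ex\,\Psi\big(Y_1(t)e_1(t),\dots,Y_n(t)e_n(t)\big),
\qquad 0\le t<1,
\]
is nondecreasing if $\lambda>0$ and nonincreasing if $\lambda<0$. At $t=0$ it
equals $\Ex\Psi(g_1\ell_1(b),\dots,g_n\ell_n(b))$. As $t\to1$ it tends to
$\Ex\Psi(Y(1))$, because $\Psi$ is Lipschitz and $Y_i(t)e_i(t)\to Y_i(1)$ in
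$L_1$. Letting $p\to\infty$ proves the lemma for $\lambda\neq0$. For
$\lambda=0$ the two sides of \eqref{key} coincide.

Now restrict the parameter to the lattice $\LL_s=D_s\ZZ^k$ and put
\[
M_s=\ln\max_{u\in\LL_s}Z(u),\qquad
c(s)=\Pb\left(Z(u)<1\ \text{ for all }u\in\LL_s\setminus\{0\}\right).
\]
Thus $c(s)$ is the probability that the MLE on the lattice finds the true value
exactly. The values of $Z_b$ at different points of the lattice are a.s.\
different.

\begin{lemma}
\label{L2}
Let $b=1-\lambda$ and $s>0$. Then $c(bs)\,\Ex e^{\lambda M_s}\leq c(s)$ if
$0\leq\lambda<1$, and the opposite inequality holds if $\lambda\leq0$.
\end{lemma}

{\bf Proof.} Let $A_n=D_s\{-n,\dots,n\}^k$. Splitting according to the point of
maximum and using \eqref{shift}, we obtain
\[
\Ex\max_{A_n}Z_b=\sum_{v\in A_n}
\Pb\left(Z_b<1\ \text{ on }(A_n-v)\setminus\{0\}\right).
\]
By scaling, $\Pb(Z_b<1\text{ on }A_r\setminus\{0\})$ decreases to $c(bs)$ as
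$r\to\infty$, and every term of the sum lies in $[c(bs),1]$. If
$v\in A_{n-r}$, then $A_n-v\supset A_r$. Since $|A_{n-r}|/|A_n|\to1$ for fixed
$r$, it follows that for every $b>0$
\begin{equation}
\label{dens}
|A_n|^{-1}\,\Ex\max_{A_n}Z_b\longrightarrow c(bs).
\end{equation}

Apply Lemma \ref{L1} to the Gaussian vector $(B(v),\,v\in A_n)$. By
\eqref{shift} the weights are $g_v=\Ex(\max_{A_n-v}Z)^\lambda$. Put
$G_r=\Ex(\max_{A_r}Z)^\lambda$. If $\lambda\geq0$, then $g_v\geq G_r$ on
$A_{n-r}$, and so
\[
G_r\,\Ex\max_{A_{n-r}}Z_b\leq\Ex\max_{A_n}Z .
\]
If $\lambda\leq0$, then $g_v\leq G_r$ on $A_{n-r}$ and $g_v\leq1$ on $A_n$. As
$\Ex Z_b(v)=1$, we get
\[
\Ex\max_{A_n}Z\leq G_r\,\Ex\max_{A_{n-r}}Z_b+|A_n\setminus A_{n-r}| .
\]
Divide by $|A_n|$, use \eqref{dens}, and then let $r\to\infty$. This proves the
lemma.

The number $d$ enters through a counting argument, close to the one used by
Molchan \cite{Mol} for small values of the maximum of the fBm.

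\begin{lemma}
\label{L3}
We have $c(s)>0$ for $s\leq1$, and for every $b\in(0,1)$
\[
\limsup_{s\to0}\frac{c(bs)}{c(s)}\geq b^{\,d}.
\]
\end{lemma}

{\bf Proof.} Let $\hat\xi_s$ be the point of maximum of $Z$ on $\LL_s$. Since
$Z(\hat\xi_s)\geq Z(0)=1$, the identity \eqref{shift} gives for every
$v\in\LL_s$
\[
\Pb(\hat\xi_s=v)\leq\Ex\big[Z(v);\,\hat\xi_s=v\big]=c(s).
\]
Choose $K$ such that, with probability at least $\frac12$, we have $Z<1$
outside the cube $[-K,K]^k$. On this event $\hat\xi_s$ belongs to the cube. For
$s\leq1$ the cube contains at most $(2K+1)^ks^{-d}$ points of $\LL_s$. Hence
$c(s)\geq c_0s^d$ with some $c_0>0$.

If the lemma were false, there would be $\theta<b^d$ such that
$c(bs)\leq\theta c(s)$ for all small $s$. Then
$c_0s^db^{jd}\leq c(b^js)\leq\theta^j$ for all $j$, which is impossible.

We can now prove \eqref{up} and \eqref{low}. As $s\to0$ we have $M_s\to M$, and
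$0\leq M_s\leq M$. Therefore $\Ex e^{\lambda M_s}\to\Ex e^{\lambda M}$ for every
$\lambda$. If $0<\lambda<1$, Lemmas \ref{L2} and \ref{L3} give
\[
\Ex e^{\lambda M}\leq\liminf_{s\to0}\frac{c(s)}{c(bs)}\leq b^{-d}.
\]
If $\lambda<0$, then $b>1$, and we apply Lemma \ref{L3} to $1/b$:
\[
\Ex e^{\lambda M}\geq\limsup_{s\to0}\frac{c(s)}{c(bs)}\geq b^{-d}.
\]

It remains to prove \eqref{st}. Let $\Phi$ be the standard normal distribution
function and
\[
r(y)=\sgn(y-d)\sqrt{2\left(y-d-d\ln(y/d)\right)},\qquad y>0 .
\]

\begin{lemma}
\label{L4}
Let $M\geq0$ be the supremum of countably many jointly Gaussian variables with
arbitrary means. Suppose that $M$ is a.s.\ finite and is not bounded by a
constant. If $\Lambda=2M$ satisfies \eqref{up} with some $d>0$, then
\begin{equation}
\label{root}
\Pb(M\leq y)\geq\Phi(r(y))\geq\Pb(\chi^2_{2d+1}\leq2y)
\end{equation}
for $y>d$. If it satisfies \eqref{low}, then \eqref{root} holds for
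$0<y\leq d$.
\end{lemma}

{\bf Proof.} By Ehrhard's inequality \cite{Eh} the function
$y\mapsto\Phi^{-1}(\Pb(M\leq y))$ is concave. As in \cite{PV}, we use this to
compare $M$ with a Gaussian variable.

This function is finite near the given point $y$. Indeed, \eqref{up} implies
$\Ex M\leq d$, and \eqref{low} implies that $\Pb(M\leq\delta)>0$ for every
$\delta>0$. Let $z$ be its value at $y$ and $\theta$ the slope of a supporting
line there. The function tends to $+\infty$, so $\theta>0$. For all real $y'$
we have $\Pb(M\leq y')\leq\Phi(z+\theta(y'-y))$. In other words, $M$ is
stochastically larger than a Gaussian variable $M'$ with
\[
\ln\Ex e^{\lambda M'}=\lambda y-\frac{\lambda z}{\theta}
+\frac{\lambda^2}{2\theta^2}.
\]
Note also that
\[
\tfrac12r(y)^2=\max_{\lambda<1}\left[\lambda y+d\ln(1-\lambda)\right],
\]
and that the maximum is attained at $\lambda=1-d/y$.

Let $y>d$ and take this $\lambda$, which belongs to $(0,1)$. From
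$\Ex e^{\lambda M'}\leq\Ex e^{\lambda M}\leq(1-\lambda)^{-d}$ we obtain
\[
\tfrac12r(y)^2\leq\frac{\lambda z}{\theta}-\frac{\lambda^2}{2\theta^2}
\leq\tfrac12z^2 .
\]
The first inequality forces $z>0$, so $z\geq r(y)$.

Let $y\leq d$, so that $r(y)\leq0$. We may assume that $z<0$. Take
$\lambda=\theta z<0$. Then
$(1-\lambda)^{-d}\leq\Ex e^{\lambda M}\leq\Ex e^{\lambda M'}
=e^{\lambda y-z^2/2}$. Hence $z^2\leq r(y)^2$, and again $z\geq r(y)$. This
proves the first inequality in \eqref{root}.

The second inequality is of the type studied in \cite{ZS}. The function
\[
\Delta(y)=\Phi(r(y))-\Pb(\chi^2_{2d+1}\leq2y)
\]
tends to zero at $0$ and at $\infty$. With some positive constants $C_1,C_2$,
\[
\Delta'(y)=y^{d-1/2}e^{-y}\left[C_1\sqrt y\,r'(y)-C_2\right].
\]
We have $r'>0$ and $rr'=1-d/y$. For $y=de^x$ this gives
\[
y\,r'(y)^2=\frac{e^x-2+e^{-x}}{2(e^x-1-x)}
=\frac12\left(1+\frac{q(-x)}{q(x)}\right),\qquad
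q(x)=\int_0^1(1-t)e^{tx}\,\dd t .
\]
Since $q$ is positive and increasing, $\sqrt y\,r'(y)$ is decreasing. So
$\Delta'$ can change sign only from plus to minus, and therefore
$\Delta\geq0$.

Lemma \ref{L4} applies to $M=\ln\sup Z$, and Theorem \ref{T1} is proved.

{\bf Remark 2.1.} Let $x_\gamma$ be the upper $\gamma$-quantile of
$\chi^2_{2d+1}$. In any model of observations where
$\Lambda_\varepsilon(\vartheta)\Longrightarrow\Lambda$, the confidence set
$\{\vartheta:\Lambda_\varepsilon(\vartheta)\leq x_\gamma\}$ has asymptotic
coverage at least $1-\gamma$. The threshold depends only on the rates of
convergence, and the function $\sigma$ need not be computed.

{\bf Remark 2.2.} For a standard fBm $W^H$, the bound \eqref{up} with
$\lambda=1/(1+c)$ gives, by scaling, an explicit bound for the two-sided
Piterbarg constants:
\[
\Ex\sup_{u\in\RR}\exp\left\{\sqrt2\,W^H(u)-(1+c)|u|^{2H}\right\}
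\leq\left(1+\frac1c\right)^{1/H},\qquad c>0 .
\]

\section{Efficiency of the MLE}

In the limit model the loss which defines $R_\varepsilon$ becomes $\sigma^2$.
By the L\'evy--Khintchine formula,
\[
\sigma(u)^2=(Qu,u)+\int_{\RR^k\setminus\{0\}}
\big|e^{i(\omega,u)}-1\big|^2\nu(\dd\omega)
\]
for some nonnegative definite matrix $Q$ and some measure $\nu$. The role of
the signal is played by the map
\[
{\cal S}(u)=\big(Q^{1/2}u,\ e^{i(\cdot,u)}-1\big)\in\RR^k\oplus L_2(\nu),
\]
which satisfies $\|{\cal S}(u)-{\cal S}(v)\|=\sigma(u-v)$. Denote the posterior
mean of a function $f$ by
\[
\langle f(u)\rangle=\frac{\int f(u)Z(u)\,\dd u}{\int Z(u)\,\dd u}.
\]
An estimator $\bar\xi=\bar\xi(Z)$ is called equivariant if
$\bar\xi(\tau_vZ)=\bar\xi(Z)-v$. The limit $\hat\xi$ of the MLE and the limit
$\tilde\xi=\langle u\rangle$ of the Bayesian estimators are equivariant.

\begin{theorem}
\label{T2}
Let Condition ${\cal G}$ hold. The posterior mean of the signal has the risk
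\begin{equation}
\label{bayes}
\Ex\left\|\langle{\cal S}(u)\rangle-{\cal S}(0)\right\|^2
=\tfrac12\,\Ex\langle\sigma(u)^2\rangle=d,
\end{equation}
and $\Ex\,\sigma(\bar\xi)^2\geq d$ for every equivariant estimator. The MLE
satisfies
\begin{equation}
\label{eff}
d\leq\Ex\,\sigma(\hat\xi)^2=\Ex\Lambda\leq2d .
\end{equation}
Equality holds on the left if and only if $\sigma^2$ is a quadratic form.
\end{theorem}

The identity \eqref{bayes} is the form taken in our model by the relation
between the Bayes risk and the information dimension, cf.\ \cite{WV}.

{\bf Proof.} By scaling, $\sup_u[B(u)-t\sigma(u)^2/2]$ has the law of $M/t$.
This supremum is at least $M+(1-t)\sigma(\hat\xi)^2/2$. Therefore
\[
\frac{1-t}{t}\,\Ex M\geq\frac{1-t}{2}\,\Ex\,\sigma(\hat\xi)^2,\qquad t>0 .
\]
Letting $t\to1$ from both sides gives $\Ex\,\sigma(\hat\xi)^2=\Ex\Lambda$. By
\eqref{up} and Jensen's inequality $\lambda\,\Ex M\leq-d\ln(1-\lambda)$, and
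letting $\lambda\downarrow0$ gives $\Ex\Lambda\leq2d$.

Next we use the equality $1/\int Z=\tau_uZ(-u)/\int\tau_uZ$. Together with
\eqref{shift} and Fubini's theorem, it shows that for nonnegative $F$
\begin{equation}
\label{rev}
\Ex\langle F(\tau_uZ,-u)\rangle
=\int\Ex\left[\frac{Z(-u)}{\int Z}\,F(Z,-u)\right]\dd u
=\Ex\langle F(Z,u)\rangle .
\end{equation}

Put $I(b)=\ln\int Z_b(u)\,\dd u$. By scaling,
\begin{equation}
\label{free}
\Ex I(b)=\Ex I(1)-d\ln b .
\end{equation}
We have $I'(b)=\langle B-b\sigma^2\rangle_b$, where the mean is now taken with
the weight $Z_b$. To justify differentiation in \eqref{free}, let
$\frac12\leq b\leq2$ and $\eta=\eta_{1/32}$, see \eqref{growth}. Then
\[
-2\eta-3\sigma^2\leq\ln Z_b\leq2\eta-\sigma^2/16 .
\]
Hence $|I(b)|\leq C(1+\eta)$. By Jensen's inequality,
\[
\langle\sigma^2\rangle_b\leq32\ln\langle e^{\sigma^2/32}\rangle_b
\leq C(1+\eta),\qquad
\langle|B|\rangle_b\leq\eta+\langle\sigma^2\rangle_b .
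\]
These bounds are integrable. Differentiating \eqref{free} at $b=1$, we obtain
\[
-d=\Ex\langle B-\sigma^2\rangle
=\Ex\langle\ln Z\rangle-\tfrac12\Ex\langle\sigma^2\rangle .
\]
Since $\ln\tau_uZ(-u)=-\ln Z(u)$, the identity \eqref{rev} with
$F=(\ln Z(u))_+$ shows that $\Ex\langle\ln Z\rangle=0$. Thus
$\Ex\langle\sigma^2\rangle=2d$.

Let $\Sigma=\langle\|{\cal S}(u)-\langle{\cal S}\rangle\|^2\rangle$ be the
posterior variance of the signal. It is half the mean of $\sigma(u-v)^2$ over
two independent posterior draws $u,v$. The identity \eqref{rev} with
$F(Z)=\langle\sigma^2\rangle$ therefore gives
$2\Ex\Sigma=\Ex\langle\sigma^2\rangle=2d$. Further, for every $v$,
\begin{equation}
\label{pyth}
\langle\sigma(v-u)^2\rangle
=\Sigma+\left\|{\cal S}(v)-\langle{\cal S}\rangle\right\|^2 .
\end{equation}
Taking $v=0$ proves \eqref{bayes}. For an equivariant estimator we use
\eqref{rev} with $F(Z)=\sigma(\bar\xi)^2$ and \eqref{pyth} with $v=\bar\xi$:
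\[
\Ex\,\sigma(\bar\xi)^2=\Ex\langle\sigma(\bar\xi-u)^2\rangle
=d+\Ex\left\|{\cal S}(\bar\xi)-\langle{\cal S}\rangle\right\|^2 .
\]
This proves the lower bounds.

The last squared norm is at least
$\int(1-|\langle e^{i(\omega,u)}\rangle|)^2\nu(\dd\omega)$. The posterior law
has a density, so the integrand is positive for $\omega\neq0$. Hence the risk
can equal $d$ only if $\nu=0$. Conversely, if $\sigma^2$ is a quadratic form,
then $d=k$ and $\Lambda$ has the law $\chi^2_k$. The theorem is proved.

\section{Cusp-type signals}

We return to the observations \eqref{model} with the signal of \cite{CDK},
\[
S(\vartheta,t)=a|t-\vartheta|^\kappa+h(\vartheta,t),\qquad
\vartheta\in\Theta=(\alpha,\beta),\quad 0<\alpha<\beta<T .
\]
Here $a\neq0$, $0<\kappa<\frac12$, the function $h$ has a bounded continuous
derivative in $\vartheta$, and different points of $[\alpha,\beta]$ give
different signals. Condition ${\cal G}$ holds with
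\[
H=\kappa+\tfrac12,\quad d=\frac1H,\quad B=\Gamma W^H,\quad
\Gamma^2=a^2\int_{\RR}\left(|v-1|^\kappa-|v|^\kappa\right)^2\dd v .
\]
Put
$Z^\varepsilon(u)=V(\vartheta+\varepsilon^{1/H}u,X^T)/V(\vartheta,X^T)$. We use
the following facts from \cite[Theorem 1 and its proof]{CDK}, which rests on
\cite[Theorem 1.10.1]{IH81}.
\begin{enumerate}
\item[(a)] The quantity $\|S(\vartheta',\cdot)-S(\vartheta,\cdot)\|^2$ is
bounded by $C|\vartheta'-\vartheta|^{2H}$ and is equivalent to
$\Gamma^2|\vartheta'-\vartheta|^{2H}$ as $\vartheta'\to\vartheta$.
\item[(b)] The process $Z^\varepsilon$, extended to the line in the usual way,
converges in law to $Z$ in the space of continuous functions vanishing at
infinity. Moreover $\Ex_\vartheta Z^\varepsilon(u)^{1/2}\leq e^{-c|u|^{2H}}$.
\item[(c)] The variable
$\varepsilon^{-1/H}(\hat\vartheta_\varepsilon-\vartheta)$ converges to
$\hat\xi$ in law and with all moments.
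\end{enumerate}

\begin{theorem}
\label{T3}
For every $\vartheta_0\in\Theta$ and $x>0$,
\[
\limsup_{\varepsilon\to0}
\Pb_{\vartheta_0}\big(\Lambda_\varepsilon(\vartheta_0)>x\big)
\leq\Pb\big(\chi^2_{2/H+1}>x\big),\qquad
\frac1H<\lim_{\varepsilon\to0}R_\varepsilon(\vartheta_0)\leq\frac2H .
\]
For all estimators $\bar S_\varepsilon$ with values in $L_2(0,T)$ and all small
$\delta>0$,
\begin{equation}
\label{lb}
\liminf_{\varepsilon\to0}\sup_{|\vartheta-\vartheta_0|<\delta}
\varepsilon^{-2}\,\Ex_\vartheta\|\bar S_\varepsilon-S(\vartheta,\cdot)\|^2
\geq\frac1H .
\end{equation}
\end{theorem}

{\bf Proof.} By (b) we have $\Lambda_\varepsilon\Longrightarrow\Lambda$. By (a)
and (c) we have $R_\varepsilon\to\Ex\,\sigma(\hat\xi)^2$. The first two
statements now follow from Theorems \ref{T1} and \ref{T2}.

The supremum in \eqref{lb} is at least the Bayes risk for the uniform prior on
$(\vartheta_0-\delta,\vartheta_0+\delta)$. This risk is half the mean squared
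distance between the true signal and a posterior draw. It is therefore the
prior average of
\[
\frac12\,\Ex_\vartheta\,
\frac{\int\varepsilon^{-2}
\|S(\vartheta+\varepsilon^{1/H}u,\cdot)-S(\vartheta,\cdot)\|^2
Z^\varepsilon(u)\,\dd u}{\int Z^\varepsilon(u)\,\dd u},
\]
where the integrals are taken over the rescaled support of the prior. We have
\[
\int_{|u|>K}Z^\varepsilon\,\dd u\leq
\big(\sup Z^\varepsilon\big)^{1/2}\int_{|u|>K}(Z^\varepsilon)^{1/2}\,\dd u .
\]
By (b) this tends to zero in probability as $K\to\infty$, uniformly in small
$\varepsilon$. Hence the denominator converges in law to $\int Z$, jointly with
$Z^\varepsilon$. Restrict the numerator to a bounded interval, apply (a) and
Fatou's lemma, and then let the interval grow. The lower limit is at least
$\frac12\Ex\langle\sigma^2\rangle$, which equals $1/H$ by \eqref{bayes}. The
theorem is proved.

We now consider the limit model for all $H\in(0,1)$, that is, for all orders
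$\kappa\in(-\frac12,\frac12)$. The law of $\Lambda$ does not depend on
$\Gamma$, so we take $B=W^H$. The next theorem shows that the doubling of the
degrees of freedom really occurs.

\begin{theorem}
\label{T4}
Let $\Lambda=\sup_{u\in\RR}\left[2W^H(u)-|u|^{2H}\right]$ and $d=1/H$.
\begin{enumerate}
\item If $H\leq\frac12$, then $\Pb(\Lambda>x)\leq\Pb(\chi^2_{2d}>x)$ for all
$x>0$.
\item As $H\to0$, we have $\Ex\Lambda=2d-o(\sqrt d\,)$ and
\[
\sup_x\left|\Pb(\Lambda\leq x)-\Pb(\chi^2_{2d}\leq x)\right|\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

{\bf Proof.} We need one lemma for each statement.

\begin{lemma}
\label{L5}
Let $H\leq\frac12$ and $N(y)=\Ex[e^M;\,M\leq y]$. Then $y^{-d}N(y)$ is
nonincreasing on $(0,\infty)$.
\end{lemma}

{\bf Proof.} For $H\leq\frac12$ the covariance of $W^H$ is a multiple of the
Green function of the symmetric $(1+2H)$-stable process killed at the origin.
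Consequently, for every finite $A\subset\RR\setminus\{0\}$, the inverse $P_A$
of the covariance matrix of $(W^H(v),\,v\in A)$ has nonpositive entries outside
the diagonal; see \cite{Ei} and \cite[Chapter 13]{MR}.

Applied to $A\cup\{w\}$, this shows that the regression coefficients of
$W^H(w)$ on $(W^H(v),\,v\in A)$ are nonnegative. As $w\to\infty$, the
covariance of $W^H(v)$ with $W^H(w)+W^H(-w)$ tends to $|v|^{2H}$. Hence the
vector $P_A\sigma_A^2$, where $\sigma_A^2=(|v|^{2H},\,v\in A)$, has nonnegative
components.

Put $G_b(v)=\frac b2|v|^{2H}-W^H(v)$, so that $Z_b=e^{-bG_b}$. Given that
$G_b>0$ on $A$, the vector $(G_b(v),\,v\in A)$ has a density proportional to
\[
\exp\left\{-\tfrac12(P_Ag,g)+\tfrac b2(P_A\sigma_A^2,g)\right\},\qquad
g\in(0,\infty)^A .
\]
This density is log-supermodular, so increasing functions are positively
correlated under it (the FKG inequality, see \cite{KR}). Increasing $b$
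multiplies the density by an increasing function of $g$. Therefore
$\Pb(G_b(v)\leq y\mid G_b>0\text{ on }A)$ is nonincreasing in $b$.

Let $b,s\leq1$. The event
$E_b=\{G_b>0\text{ on }\LL_s\setminus\{0\}\}$ has the probability $c(bs)>0$.
Letting $A$ increase to $\LL_s\setminus\{0\}$, we obtain
\[
\Pb(G_1(v)\leq y\mid E_1)\leq\Pb(G_b(v)\leq y\mid E_b),\qquad v\in\LL_s .
\]
Put $N_s(y)=\Ex[e^{M_s};\,M_s\leq y]$. The maximum of $Z_b$ on $\LL_s$ has the
law of $e^{M_{bs}}$. Splitting according to the point of maximum and using
\eqref{shift}, we find
\[
N_{bs}(by)=\sum_{v\in\LL_s}\Pb\big(E_b,\ G_b(-v)\leq y\big).
\]
Consequently $N_s(y)/c(s)\leq N_{bs}(by)/c(bs)$.

Since $M_s\leq M$ and $M_s\to M$, we have $N_s(y)\to N(y)$ as $s\to0$. Also
$N(y)>0$ by \eqref{st}. Lemma \ref{L3} now gives $N(by)/N(y)\geq b^d$ for
$b<1$, which proves the lemma.

Fix $y>0$ and put $C=y^{-d}N(y)$. Integration by parts and Lemma \ref{L5} give
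\begin{align*}
\Pb(M\leq y)&=e^{-y}N(y)+\int_0^ye^{-x}N(x)\,\dd x
\geq C\int_0^ye^{-x}\,\dd(x^d),\\
\Pb(M>y)&=\int_y^\infty e^{-x}\left[N(x)-N(y)\right]\dd x
\leq C\int_y^\infty e^{-x}\,\dd(x^d).
\end{align*}
So the ratio $\Pb(M>y)/\Pb(M\leq y)$ does not exceed the same ratio for the
gamma law of shape $d$. This is the first statement.

For the second statement we compare the fBm with a branching random walk, a
standard device for nearly log-correlated processes.

\begin{lemma}
\label{L6}
As $H\to0$, we have $\Ex\max_{0\leq u\leq1}W^H(u)\geq\sqrt{2/H}-o(1)$.
\end{lemma}

{\bf Proof.} Put $\rho=(1-H)/2$, $q=\rho^H$ and
$n=\lceil H^{-1}\log_2(1/H)\rceil$, so that $q^n\leq H$. To each
$\omega\in\{0,1\}^n$ we assign the point
\[
u_\omega=(1-\rho)\sum_{j=1}^n\omega_j\rho^{j-1}\in[0,1].
\]
If $\omega$ and $\omega'$ first differ at the place $j$, then
$|u_\omega-u_{\omega'}|\geq(1-2\rho)\rho^{j-1}=H\rho^{j-1}$.

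Attach independent standard normal variables $\zeta_{\omega_1\dots\omega_j}$ to
the vertices of the binary tree, and put
\[
Y_\omega=\sum_{j=1}^ns_j\,\zeta_{\omega_1\dots\omega_j},\qquad
s_j=H^Hq^{j-1}\sqrt{(1-q^2)/2}.
\]
For $\omega,\omega'$ as above,
\[
\Ex(Y_\omega-Y_{\omega'})^2=2\sum_{i=j}^ns_i^2\leq(H\rho^{j-1})^{2H}
\leq|u_\omega-u_{\omega'}|^{2H}.
\]
By the Sudakov--Fernique inequality, $\Ex\max_{[0,1]}W^H\geq\Ex Y^*$, where
$Y^*=\max_\omega Y_\omega$.

Put
\[
L_n=\min_\omega\max_{0\leq j\leq n}\sum_{i=1}^j
\left(\sqrt{2\ln2}-\zeta_{\omega_1\dots\omega_i}\right).
\]
By the theorem of Fang and Zeitouni \cite{FZ}, $L_n/n^{1/3}$ converges a.s.\ to
a finite constant. Since the $s_j$ decrease, summation by parts along the
minimizing branch gives
\[
Y^*\geq\sqrt{2\ln2}\,\sum_{j=1}^ns_j-s_1L_n .
\]
Here $s_1=O(\sqrt H)$, so $s_1L_n\to0$ in probability. Using
$(1+q)/(1-q)\geq2/\ln(1/q)$, we also get
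\[
\sqrt{2\ln2}\,\sum_{j=1}^ns_j\geq
H^H(1-H)\sqrt{\frac{2\ln2}{H\ln(1/\rho)}}=\sqrt{2/H}-o(1).
\]
Thus $\Pb(Y^*\geq\sqrt{2/H}-\delta)\to1$ for every $\delta>0$.

By the Gaussian Poincar\'e inequality the variance of $Y^*$ is at most
$\sum s_j^2\leq\frac12$. Cantelli's inequality then gives
$\Pb(Y^*\geq\Ex Y^*+\delta)\leq(1+2\delta^2)^{-1}$. Hence
$\Ex Y^*\geq\sqrt{2/H}-2\delta$ for small $H$, which proves the lemma.

Choose $K$ such that $K^{2H}=2d$ and restrict the supremum to $[0,K]$. By
self-similarity and Lemma \ref{L6},
\[
\Ex\Lambda\geq2\sqrt{2d}\;\Ex\max_{[0,1]}W^H-2d\geq2d-o(\sqrt d\,).
\]
The opposite bound is \eqref{eff}. By \eqref{st} we can define $\Lambda$ and
$\chi^2_{2d+1}$ on one probability space so that $\Lambda\leq\chi^2_{2d+1}$.
Their difference is nonnegative and has mean $o(\sqrt d\,)$. Therefore
$(\Lambda-2d)/(2\sqrt d\,)$ has the same standard normal limit as
$(\chi^2_{2d+1}-2d)/(2\sqrt d\,)$ and $(\chi^2_{2d}-2d)/(2\sqrt d\,)$. The limit
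law is continuous, so the distribution functions converge uniformly. Theorem
\ref{T4} is proved.

{\bf Remark 4.1.} By Theorem \ref{T4}, the infimum of the limit coverage in
Remark 2.1 over the models satisfying Condition ${\cal G}$ is exactly
$1-\gamma$. The number of degrees of freedom in \eqref{st} cannot be less than
$2d$ in general, since for a jump $d=2$ and $\Pb(\Lambda\leq x)\sim x^2/4$ as
$x\to0$. We do not know whether $2d$ always suffices. For a particular model
the bound may be conservative. For a single cusp with $H\geq\frac12$, Slepian's
inequality gives $\Pb(\Lambda>x)\leq2e^{-x/2}$, which is better at the usual
levels. That comparison does not apply when $H<\frac12$.

{\bf Remark 4.2.} The constant 2 in \eqref{eff} is sharp when the MLE is
compared with all estimators of the signal. For estimators of the parameter it
is an upper bound: in particular, $\Ex|\hat\xi|^{2H}<2\,\Ex|\tilde\xi|^{2H}$
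for all $H\in(0,1)$. Our method uses the loss $|u|^{2H}$ and does not give the
same inequality for the quadratic loss.

\section{Arbitrary signal at a fixed noise level}

Lemma \ref{L1} requires neither a limit nor any knowledge of the type of
singularity. Let $S(\vartheta,t)=S(t-\vartheta)$ in \eqref{model}, where $S$ is
a nonconstant $T$-periodic function, square integrable on the period, and
$\vartheta$ is defined modulo $T$. We suppose only that the likelihood has a
version which is continuous in $\vartheta$. Then
\[
{\cal N}(\varepsilon)=\Ex_\vartheta\,
\frac{V(\hat\vartheta_\varepsilon,X^T)}{V(\vartheta,X^T)}
\]
is finite and does not depend on $\vartheta$. This is the Shtarkov integral of
the model (see \cite{Mou}). It measures the number of delays which can be
distinguished at the noise level $\varepsilon$.

\begin{theorem}
\label{T5}
For all $\varepsilon>0$ and $0\leq\lambda<1$,
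\[
\Ex_\vartheta\,e^{\lambda\Lambda_\varepsilon(\vartheta)/2}\leq
\frac{{\cal N}(\varepsilon)}{{\cal N}(\varepsilon/(1-\lambda))},
\]
and the opposite inequality holds for $\lambda\leq0$. If $d>0$ is such that
${\cal N}(\varepsilon)\leq(\varepsilon'/\varepsilon)^d\,{\cal N}(\varepsilon')$
for all $\varepsilon'>\varepsilon$, then
\[
\Pb_\vartheta\big(\Lambda_\varepsilon(\vartheta)>x\big)
\leq\Pb(\chi^2_{2d+1}>x),\qquad x>2d .
\]
\end{theorem}

{\bf Proof.} Put $\vartheta_i=\vartheta+2^{-n}iT$ for $i=1,\dots,2^n$. Apply
Lemma \ref{L1} to the vectors
$x_i=\varepsilon^{-1}[S(\cdot-\vartheta_i)-S(\cdot-\vartheta)]$ in their linear
span. Under $\Pb_\vartheta$ we have
$\ell_i=V(\vartheta_i,X^T)/V(\vartheta,X^T)$, and hence
\[
g_i=\Ex_{\vartheta_i}\left(\max_j
\frac{V(\vartheta_j,X^T)}{V(\vartheta_i,X^T)}\right)^\lambda .
\]
By periodicity all the $g_i$ are equal, so this factor can be taken out of the
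maximum in \eqref{key}. Passing from $\ell_i$ to $\ell_i(1-\lambda)$ amounts to
replacing $\varepsilon$ by $\varepsilon/(1-\lambda)$. The first statement
follows by monotone convergence as $n\to\infty$.

Under the condition on $d$, the first statement shows that
$\Lambda_\varepsilon(\vartheta)$ satisfies \eqref{up}. Lemma \ref{L4} gives the
second statement.

\end{document}
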